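\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Co}{\mathcal{J}}
\newcommand{\Va}{\mathcal{V}}

\title{Turnpike property without thermal control: the cost of cooling in kinetic and hydrodynamic alignment models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal control of the kinetic Cucker--Smale equation and of its Euler closure by a force field that does not depend on the velocity. Such a force cannot remove entropy, and this task is left to the alignment. The kernel is $\eps(1+|x-y|^2)^{-\gamma}$ on $\R^D$, and no a priori bound is imposed on the force or its gradient. We consider bounded, compactly supported kinetic densities, and classical Euler flows with compactly supported density and bounded initial entropy. As $T\to\infty$ and $\eps\to0$, the optimal cost on $[0,T]$ is $(\Sigma+o(1))\log\min\{T,\eps^{-\alpha}\}$ at both levels, where $\Sigma$ is given by a rearrangement of the initial data. For $\gamma\le D/(D+2)$ we have $\alpha=1/(1-\gamma)$, and this cost is achieved by cooling the whole gas at once. For larger $\gamma$ we have $\alpha=(D+2)/2$, and it is achieved by feeding the gas into a small cold core. Up to the time $\min\{T,\eps^{-\alpha}\}$, the energy of asymptotically optimal solutions is close to $\Sigma/t$ in logarithmic time average.
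\end{abstract}

\noindent\textbf{Keywords:} {\small Turnpike property, Cucker--Smale model, Euler alignment system, optimal control, rearrangement, critical exponent}

\noindent\textbf{AMS subject classification:} {\small 93C20, 49K20, 35Q83, 35Q31}

\section{Introduction}

This paper concerns the long-time optimal control of alignment models when all agents at the same place receive the same control. The agents are described by a kinetic equation or by its hydrodynamic closure, and the goal is to bring their velocities to a prescribed value. We determine the leading order of the optimal cost for weak alignment, and the turnpike that comes with it.

Turnpike estimates for mean field control problems were obtained in \cite{GHS,HZ1}, and recently for general nonlinear problems in \cite{BCST}. The control of kinetic and pressure-less alignment models was studied in \cite{PRT,ACH}. Our starting point is the work of Herty and Zhou \cite{HZ}. They consider the Cucker--Smale equation \cite{HT}
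\begin{equation}\label{intro}
\partial_t\mu+v\cdot\nabla_x\mu+\nabla_v\cdot\Big(\mu f+\mu\int\Psi(x,y)(v_*-v)\,d\mu(t,y,v_*)\Big)=0
\end{equation}
with the cost $\int_0^T\!\int(|v-\bar v|^2+\lambda|f|^2)\,d\mu\,dt$ and a control $f(t,x,v)$. In the Euler closure this control becomes a pair $(F_1,F_2)$, acting on the momentum and on the energy, and the two are treated as independent \cite[Remark 2.1]{HZ}. Assuming that solutions exist, they bound the optimal cost by $\sqrt\lambda$ times the initial energy and deduce an exponential turnpike property. Their constants do not depend on $\Psi$.

We ask what happens without the second control. If $f=f(t,x)$ is an external force field, then $F_2=u\cdot F_1$, and the controller cannot extract heat. It can lower the temperature only by expanding the gas, or by letting the alignment reduce the entropy (see \cite{Tad} for this effect). The two mechanisms compete, because expansion weakens the alignment. For the prototype kernel $\Psi=\eps(1+|x-y|^2)^{-\gamma}$ of \cite{HZ}, we prove that the optimal cost satisfies
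\begin{equation}\label{law}
\Va(T,\eps)=(\Sigma+o(1))\log\tau\qquad\text{as }\tau:=\min\{T,\eps^{-\alpha}\}\to\infty,
\end{equation}
where
\begin{equation}\label{alpha}
\alpha=\frac1{1-\min\{\gamma,\gamma_c\}},\qquad \gamma_c=\frac D{D+2}.
\end{equation}
This holds for all $D\ge1$ and $\gamma,\lambda>0$, for bounded compactly supported kinetic data and for the classical Euler flows of Section \ref{s22}. Unlike \cite{HZ}, we prescribe no bound on the Lipschitz constant of the control. The constant $\Sigma$ depends only on the initial data and on the level of description. The critical exponent $\gamma_c$ depends on the dimension, in contrast to the threshold $\gamma=1/2$ for unconditional flocking \cite{HL}.

Several ingredients are known. Gardner \cite{Gar} observed that Liouville's theorem bounds the energy from below by that of a rearrangement. Kazandjian, Pozzoli and Sigalotti \cite{KPS} showed that force fields approximately reach all rearrangements. Self-similar asymptotics for first-order mean field games were studied in \cite{CMP,Mun}. The critical case of \cite{Mun} corresponds formally to our Euler problem with $D=1$, constant entropy and $\eps=\lambda=0$. These works contain no alignment. To our knowledge, the dependence on $\eps$ in \eqref{law} and the transition at $\gamma_c$ are new.

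The main work is the upper bound for $\gamma>\gamma_c$. We first expand the gas. We then compress a mass of about $\eps^{D/2}$ into a ball of radius one and let it cool. This core exerts a friction on the gas that is brought to it, and it grows exponentially until it contains all the mass. The strategy recalls the use of a narrow auxiliary trap in experiments on Bose gases \cite{SK}. At the kinetic level, we carry the gas to the core in many disjoint harmonic traps, which are kept apart by a Diophantine property of their initial positions. The lower bound shows that no control of comparable cost can make the friction effective much earlier.

Section \ref{s2} formulates the two control problems. Section \ref{s3} constructs the controls, at the mean field level in Subsection \ref{s32} and at the hydrodynamic level in Subsection \ref{s33}. Section \ref{s4} contains the main result, Theorem \ref{main}, with the lower bound and the turnpike property.

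\section{Control problems with a force field}\label{s2}

Fix $D\ge1$ and $\gamma,\lambda>0$. Let $\Psi(x,y)=\eps\psi(x-y)$ with $\psi(x)=(1+|x|^2)^{-\gamma}$ and $0\le\eps\le1$. For $\eps=0$ we set $\tau=T$. By a Galilean change of frame we take $\bar v=0$. For a probability density $\rho$ with momentum $\rho u$, we write
\[
\kappa=\eps\,\psi*\rho\in[0,\eps],\qquad j=\eps\,\psi*(\rho u),\qquad a(t)=\int_0^t\|\kappa(s)\|_\infty\,ds .
\]
Along a trajectory $x(t)$ we put $A(t)=\int_0^t\kappa(s,x(s))\,ds\in[0,a(t)]$. At both levels the cost is
\[
\Co=\int_0^T\Big(\En(t)+\lambda\int\rho|f|^2dx\Big)dt,
\]
with the energy $\En$ defined below.

\subsection{Optimal control problem for the mean field equation}\label{s21}

Let $\mu_0$ be a bounded, compactly supported probability density on $\R^{2D}$. A measurable field $f(t,x)$ is admissible if $|f(t,0)|+\operatorname{Lip}f(t,\cdot)$ is bounded on $[0,T]$. Equation \eqref{intro} is solved by the usual fixed point argument (cf.\ \cite{CCR}) along the characteristics
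\[
\dot x=v,\qquad \dot v=f+j-\kappa v .
\]
Their flow $\Phi_t$ satisfies Liouville's formula
\begin{equation}\label{liou}
\det\nabla\Phi_t=\ee^{-DA},\qquad \mu(t)\circ\Phi_t=\ee^{DA}\mu_0 .
\end{equation}
We set $\En=\int|v|^2d\mu$ and $\Va_M(T,\eps)=\inf\Co$. With $\mu_0^*$ the symmetric decreasing rearrangement of $\mu_0$ in $\R^{2D}$, we define
\[
\Sigma_M=\frac12\int(|x|^2+|v|^2)\,\mu_0^*\,dx\,dv>0 .
\]

\subsection{Optimal control problem for the hydrodynamic equation}\label{s22}

The Maxwellian closure of \eqref{intro} gives, with $p=\frac2D\rho e$,
\begin{equation}\label{euler}
\begin{aligned}
\partial_t\rho+\nabla\cdot(\rho u)&=0,\\
\rho(\partial_tu+u\cdot\nabla u)+\nabla p&=\rho(f+j-\kappa u),\\
\partial_te+u\cdot\nabla e+\tfrac2D\,e\,\nabla\cdot u&=-2\kappa e,
\end{aligned}
\end{equation}
and $\En=\int\rho(|u|^2+2e)\,dx$. We assume that $\rho_0\in C_c^\infty$ is a probability density, that $u_0\in C_c^\infty$, and that $e_0=K_0\rho_0^{2/D}$ with $K_0$ smooth and positive on $\R^D$.

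We work with classical solutions, described by their flow $X(t,\xi)$. A flow is admissible if it is $C^1$ in $t$, it is smooth in $(t,\xi)$ on finitely many closed time intervals covering $[0,T]$, each $X(t,\cdot)$ is a diffeomorphism of $\R^D$, and $X(0)=\mathrm{id}$, $\dot X(0)=u_0$. With $J=\det\nabla_\xi X$, the first and third equations give
\begin{equation}\label{lagr}
\rho\circ X=\rho_0/J,\qquad e\circ X=e_0\,\Theta,\qquad \Theta:=\ee^{-2A}J^{-2/D}.
\end{equation}
The second equation determines $f$ on $\{\rho>0\}$. We set $\Va_H(T,\eps)=\inf\Co$ and
\begin{equation}\label{sigH}
\Sigma_H=\inf_Y\int\rho_0\Big(\frac12|Y|^2+e_0(\det\nabla Y)^{-2/D}\Big)d\xi ,
\end{equation}
where $Y$ runs over the smooth orientation preserving diffeomorphisms of $\R^D$. This constant is positive, because $\int(\rho|x|^2+\rho^{1+2/D})$ is bounded away from zero on probability densities.

\begin{remark}
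This is the Euler problem of \cite{HZ} with $F_1=f$ and $F_2=u\cdot f$, for which their control cost $G$ equals $\rho|f|^2$. There is one difference. In the energy equation we use the exact moment $\rho u\cdot j-\kappa\rho(|u|^2+2e)$ of the alignment term, whereas \cite{HZ} uses a symmetrized expression with the same integral.
\end{remark}

\subsection{Self-similar variables}

We write $\Va$ and $\Sigma$ when a statement concerns both levels. Let $r(t)>0$ satisfy $r\dot r=1$, and put $y=x/r$. At the two levels we define, respectively,
\begin{align*}
w&=rv-y,& H&=\frac12\int(|y|^2+|w|^2)\,d\mu,\\
w&=ru-y,& H&=\frac12\int\rho\,(|y|^2+|w|^2+2r^2e)\,dx .
\end{align*}
Expanding the squares and using $\frac d{dt}\int\rho|x|^2=2\int\rho\,x\cdot u$, we find in both cases
\begin{equation}\label{virial}
\En=\frac{2H}{r^2}+\frac d{dt}\int\rho|y|^2dx .
\end{equation}

\section{Control strategies and the upper bound}\label{s3}

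The following estimate takes the place of the cheap control property of \cite{HZ}.

\begin{lemma}[Upper bound]\label{upper}
At both levels, $\limsup_{\tau\to\infty}\Va(T,\eps)/\log\tau\le\Sigma$.
\end{lemma}

Fix $\eta>0$ and $\alpha'>\alpha$, and let $\eps$ be small. In this section the constants $c,C>0$, and those implied by $\asymp$, may depend on the data and on $\eta,\alpha'$, but not on $\eps$ or $T$. For $\eps>0$ we write $L=\log(1/\eps)$. We prove two statements at each level.
\begin{itemize}
\item[(E)] \emph{Expansion.} There is a control which, after a fixed time $t_0$, expands the gas on the scale $r(t)=\sqrt{1+2(t-t_0)}$. Its cost on $[0,t]$ is at most $(\Sigma+2\eta)\log r(t)^2+C$.
\item[(C)] \emph{Cooling.} If $\eps>0$, the expansion can be stopped at a scale $r=R$ with $R^2\le\eps^{-\alpha'}$, and the control can be continued up to any horizon at an additional cost of at most $C\sqrt L$.
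\end{itemize}
If $T\le\eps^{-\alpha}$, we use (E) alone. Otherwise (E) and (C) give $\Va\le(\Sigma+2\eta)\alpha'L+C\sqrt L$, while $\log\tau=\alpha L$. Lemma \ref{upper} follows by letting $\eta\to0$ and $\alpha'\to\alpha$.

\subsection{The condensation schedule}\label{s31}

For $\gamma\le\gamma_c$ we take $R^2=\eps^{-\alpha'}$, so that
\begin{equation}\label{heavy}
\eps R^{2-2\gamma}\to\infty .
\end{equation}
In the rest of this subsection let $\gamma>\gamma_c$. Then $\alpha=(D+2)/2$, and we can fix $\beta$ with
\[
\max\Big\{\frac12+\frac1{2D},\frac1{2\gamma}\Big\}<\beta<\frac12+\frac1D,\qquad \frac{2\beta}{2\beta-1}<\alpha' .
\]
In particular $1/\beta<\min\{2,D,2\gamma\}$. Define real numbers $n,q,R,\omega$ by
\[
n^{2\beta-1}=L^2/\eps,\qquad q=n^{1/D},\qquad R=n^\beta,\qquad \omega=\sqrt L/R^2 .
\]
Then $R^2\le\eps^{-\alpha'}$, $q\le R$, $\log n\asymp L$, and
\begin{equation}\label{par}
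\eps R^{2-1/\beta}=L^2,\qquad \eps/n=L^{3/2}\omega,\qquad \eps q\to0 .
\end{equation}
Fix a smooth function $W$ with $W'>0$, $W(z)=\frac12\ee^z$ for $z\le0$, and $W(z)=z^\beta$ for $z\ge1$. With $Z=1+\max\{z,0\}$ we have
\begin{equation}\label{W}
W'/W\asymp1/Z,\qquad |(W'/W)'|\le C/Z^2,\qquad |W''|\le CW' .
\end{equation}

Each part of the gas will receive a rank $k\in[0,Cn]$. From a time $t_1$ on, it is held within a distance of order $W(z)$ of the origin, where $z=k+b(t)$ and
\begin{equation}\label{clock}
b(t_1)=n,\qquad \dot b=-\min\{1,t-t_1\}\,\nu,\qquad \nu=\omega\min\{1+|b|,n\}.
\end{equation}
The core is the part with $z\le0$. Note that $\omega\le\nu\le\eps$, $|\dot\nu|\le\omega\nu$ and $|\ddot b|\le2\nu$, and that $\dot b=-\nu$ when $b\le0$. The temperature will be bounded by $Cq^{-2}h(z)$, where $h(z)=\ee^z$ for $z\le1$ and $h(z)=z^{2/D-2\beta}$ for $z>1$.

\begin{lemma}\label{sched}
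Let $\pi$ be a measure on $[0,C_0n]$ that gives mass at most $C_0/n$ to each interval of length one. Then $b$ reaches $-C_0n$ within a time $CL/\omega$, and
\[
\int_{t_1}^\infty\!\!\int\big[\nu^2W'(k+b)^2+q^{-2}h(k+b)\big]\,d\pi(k)\,dt\le C\sqrt L .
\]
\end{lemma}

\begin{proof}
The first claim follows by integrating $db/\nu$. For each $k$, the first term contributes at most $C\omega^2R^2\le C$ on $[t_1,t_1+1]$. Afterwards it contributes at most
\[
\omega n\int_{-\infty}^{Cn}W'(z)^2dz\le C\omega n^{2\beta}=C\sqrt L .
\]
Since $2/D-2\beta>-1$, summation over unit intervals gives
\[
q^{-2}\int h(k+b)\,d\pi\le Cn^{-1-2/D}\,n^{1+2/D-2\beta}=CR^{-2}.
\]
Over a time $CL/\omega$ this contributes $C\sqrt L$. Once $b\le-C_0n$, the left side decays exponentially with rate $\omega n$, which adds at most $C/(R^2\omega n)\le C$.
\end{proof}

\subsection{Mean field level}\label{s32}

We first bring the density close to its rearrangement.

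\begin{lemma}\label{prep}
There are a time $t_0$ and an admissible control on $[0,t_0]$, both independent of $\eps$, such that $\frac12\int(|x|^2+|v-x|^2)\,d\mu(t_0)\le\Sigma_M+\eta$ for all small $\eps$.
\end{lemma}

This is a variant, for second moments, of the controllability result of \cite{KPS}. A proof is given in Appendix \ref{app}. The cost of this control and the support of $\mu(t_0)$ are bounded uniformly in $\eps$.

After $t_0$ we use feedback controls $f=g+\kappa U-j$, where $g(t,x)$ and $U(t,x)$ are prescribed, bounded, and Lipschitz in $x$. The closed loop is solved by the same fixed point argument, and the resulting $f$ is admissible. Since $|j|^2\le\eps^2\En$, we have
\begin{equation}\label{loop}
\dot v=g-\kappa(v-U),\qquad |f|^2\le3(|g|^2+\eps^2|U|^2+\eps^2\En).
\end{equation}
A \emph{trap} with center $\bar x(t)$, width $r(t)$ and constant strength $\sigma>0$ is the choice
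\[
g=\ddot{\bar x}+\Big(\frac{\ddot r}r-\frac{\sigma^2}{r^4}\Big)(x-\bar x),\qquad U=\dot{\bar x}+\frac{\dot r}r(x-\bar x),
\]
cut off outside a neighborhood of the particles that it holds. For these particles, $y=(x-\bar x)/r$ and $w=r(v-U)$ satisfy
\begin{equation}\label{trap}
\dot y=w/r^2,\qquad \dot w=-\sigma^2y/r^2-\kappa w .
\end{equation}
Hence $I=|y|^2+|w|^2/\sigma^2$ is nonincreasing, whatever the values of $\kappa\ge0$. The same holds for $l(y)^2+l(w)^2/\sigma^2$, for every linear form $l$. For $\kappa=0$ this is the Ermakov--Lewis invariant \cite{Lew}. We also have
\begin{equation}\label{trapcost}
|v|+|U|+|g|\le C\big(|\dot{\bar x}|+|\ddot{\bar x}|\big)+C\sqrt I\,\big(|\dot r|+|\ddot r|+\sigma/r+\sigma^2/r^3\big).
\end{equation}

\begin{proof}[Proof of (E)]
Use one trap with $\bar x=0$, $\sigma=1$ and $r=\sqrt{1+2(t-t_0)}$. Then $H=\frac12\int I\,d\mu\le\Sigma_M+\eta$, and \eqref{virial} gives $\int_{t_0}^t\En\le(\Sigma_M+\eta)\log r^2+C$. On the support of $\mu$,
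\begin{equation}\label{supp}
|x|\le Cr,\qquad |v|+|U|\le C/r,\qquad |g|\le C/r^3 .
\end{equation}
By \eqref{loop}, the control costs at most $C+C\eps^2\log r^2$.
\end{proof}

\begin{proof}[Proof of (C) for $\gamma\le\gamma_c$]
When $r=R$, set $g=U=0$. As long as the support lies in twice the ball given by \eqref{supp}, we have $\kappa\ge\kappa_1:=c\eps R^{-2\gamma}$ on it, and the velocities decay with rate $\kappa_1$. By \eqref{heavy}, each particle travels at most $C/(R\kappa_1)=o(R)$. The support therefore stays in that ball, and the remaining cost is at most $C/(R^2\kappa_1)\le C$.
\end{proof}

\begin{proof}[Proof of (C) for $\gamma>\gamma_c$]
Fix a lattice $\Gamma=G\mathbb Z^D$ in which the product of the coordinates of every nonzero vector has modulus at least one. The ring of integers of a totally real number field of degree $D$, under its $D$ real embeddings, is such a lattice. Write $\xi=(\xi^1,\xi')\in\R\times\R^{D-1}$. Distinct points $\xi_i,\xi_m$ of $q^{-1}\Gamma$ then satisfy
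\begin{equation}\label{dioph}
n|\xi_i^1-\xi_m^1|\,|\xi_i'-\xi_m'|^{D-1}\ge1 .
\end{equation}
For $D=1$ the variable $\xi'$ and the last factor are absent.

\emph{Step 1: cutting the gas into pieces.} When $r=R$, introduce the variables $\hat x=(q/R)G^{-1}x$ and $\hat t$, the elapsed time in units of $c_1R^2/q$. By \eqref{supp} we can fix $c_1$ so that each component of $\hat v=d\hat x/d\hat t$ has modulus at most $1/100$ at $\hat t=0$. Let $\delta>0$ be small. Let $\varphi$ be smooth and $1$-periodic, with $|\varphi|\le1$ and $\varphi(s)=\operatorname{sgn}(s-\frac12)$ for $\delta\le|s-\frac12|\le\frac14$. For $0\le\hat t\le\frac14$ take $U=0$, and choose $g$ so that in each component
\[
d\hat v/d\hat t=\varphi(\hat x)-\hat\kappa\hat v,\qquad \hat\kappa=c_1R^2\kappa/q .
\]
Each component has speed at most $\frac1{100}+\hat t$ and moves by less than $\frac1{20}$. Thus $|x|\le CR$ and $|v|+|g|\le C/R$, and the cost of this step is bounded.

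The friction is still negligible. Indeed, \eqref{liou} and the velocity bounds give $\rho\le C\ee^{Da}r^{-D}$ during the expansion, and also during this step with $r=R$. Choose $s$ with $1/\beta<D/s<\min\{2,D,2\gamma\}$. Then $s>1$, $\psi\in L^s$, and
\begin{equation}\label{holder}
\dot a=\|\kappa\|_\infty\le\eps\|\psi\|_s\|\rho\|_\infty^{1/s}\le C\eps\,\ee^{Da}r^{-D/s}.
\end{equation}
By \eqref{par}, $\int\eps r^{-D/s}dt\le C\eps R^{2-D/s}\to0$. Hence $a\le1$, $\hat\kappa\le1$ and $\rho\le CR^{-D}$ throughout this step.

Call a particle \emph{exceptional} if at $\hat t=\frac1{50}$ some component of $\hat x$ is within $\delta$ of $\mathbb Z+\frac12$. These particles have mass at most $C\delta$. We claim that for all other particles, every component is at distance at least $\frac1{100}$ from $\mathbb Z+\frac12$ at $\hat t=\frac14$. This is clear if the distance at $\hat t=\frac1{50}$ is at least $\frac18$. Otherwise, by symmetry, assume that $\delta<\hat x-\frac12<\frac18$ at that time. If $\hat v<0$ there, then backward in time $\hat x$ increases and $d\hat v/d\hat t\ge1$. This gives $\hat v(0)<-\frac1{50}$, which is false. So $\hat v\ge0$, and $d\hat v/d\hat t\ge\frac12$ from then on. The final distance is at least $\frac14(\frac14-\frac1{50})^2>\frac1{100}$.

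The nonexceptional particles now form groups, contained in the sets $R\xi_i+(R/q)G[-0.49,0.49]^D$. Here $\xi_i$ runs over the points of $q^{-1}\Gamma$ in a fixed ball. Each group has mass $M_i\le C/n$. Until Step 5 we consider only these particles.

\emph{Step 2: choosing the seed.} By \eqref{dioph}, the numbers $n\xi_i^1\in[-Cn,Cn]$ are separated by some constant $2c_0>0$. For each length $2^lc_0\le n$ with $l\ge0$, partition the line into intervals of that length. Call such an interval light if the groups with $n\xi_i^1$ in it have total mass less than $c\,2^l/(nL)$. There are $O(L)$ lengths, so for small $c$ all light intervals together carry mass less than $\frac12$. Hence some group lies in no light interval. Translate its lattice point to the origin, and put $k_i=n|\xi_i^1|$. The shortest interval containing this group contains no other, and therefore
\begin{equation}\label{seed}
\sum_{k_i\le k}M_i\ge\frac{c\min\{1+k,n\}}{nL}\qquad\text{for all }k\ge0 .
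\end{equation}
The measure $\pi=\sum_iM_i\delta_{k_i}$ satisfies the hypothesis of Lemma \ref{sched}.

\emph{Step 3: loading the traps.} Put group $i$ in a trap at rest, with center $R\xi_i$, width $R/q$ and strength $\sigma=S/q$. Initially $|w|\le C/q$. For a large constant $S$, we thus have $l(y)^2+l(w)^2/\sigma^2\le0.495^2$ for each row $l$ of $G^{-1}$. The groups remain in disjoint parallelepipeds while we reduce the widths to $r_0R/q$, where the small constant $r_0$ is fixed below. From now on $I\le C_1$, with $C_1$ independent of $r_0$.

Let $\varpi$ be smooth and positive, with $\varpi=1$ for $z\le0$ and $\varpi=z^{\beta-1/D}$ for $z\ge1$. Let $\iota_i=1$ if $\xi_i^1\ge0$, and $\iota_i=-1$ otherwise. Consider the configuration
\begin{equation}\label{funnel}
\bar x_i=W(z_i)\,(\iota_i,\xi_i'),\qquad r_i=r_0\varpi(z_i),\qquad z_i=k_i+b .
\end{equation}
For $b=n$ it reads $\bar x_i=R(1+|\xi_i^1|)^\beta(\iota_i,\xi_i')$, with $r_i\asymp r_0R/q$. We move the centers and widths to these values by linear interpolation. On the way, $\bar x_i/R$ has the form $(\phi_1(\xi_i^1),\phi_2(\xi_i^1)\xi_i')$. The difference quotients of $\phi_1$ are at least $c$, and $\phi_2\ge1$ is uniformly Lipschitz. Hence $|\bar x_i-\bar x_m|\ge cR|\xi_i-\xi_m|\ge cR/q$, and the traps are disjoint if $r_0$ is small.

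Each of these two motions is performed in a time $R^2$, from rest to rest. The right side of \eqref{trapcost} is at most $C/R$, so their cost is bounded. Let $t_1$ be the time at which they end.

\emph{Step 4: condensation.} For $t\ge t_1$ use \eqref{funnel}, with $b$ given by \eqref{clock}. Put $d(z)=W(z)Z^{-1/D}$. Then $d(z)\asymp\varpi(z)\min\{1,\ee^z\}$, and $d(\tilde z)\le Cd(z)$ for $\tilde z\le z$. We claim that
\begin{equation}\label{sep}
|\bar x_i-\bar x_m|\ge c\,\big(d(z_i)+d(z_m)\big)\qquad(i\ne m).
\end{equation}
Assume $z=z_i\ge z_m$. If $\iota_i\ne\iota_m$, the first coordinates differ by at least $W(z)$. Otherwise $\Delta:=z_i-z_m=n|\xi_i^1-\xi_m^1|$, and by \eqref{W} they differ by
\[
W(z)-W(z-\Delta)\ge cW(z)\min\{1,\Delta/Z\}.
\]
The other coordinates differ by $W(z)(\xi_i'-\xi_m')+(W(z)-W(z-\Delta))\xi_m'$. Consequently $W(z)|\xi_i'-\xi_m'|\le C|\bar x_i-\bar x_m|$. By \eqref{dioph}, at least one of $\Delta/Z$ and $|\xi_i'-\xi_m'|$ is no smaller than $Z^{-1/D}$. This proves \eqref{sep}.

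We can therefore choose $g$ and $U$ equal to the $i$-th trap on the ball $|x-\bar x_i|\le c_2d(z_i)$, for all $i$, with $c_2$ independent of $r_0$. Consider the maximal time interval on which every group stays in its ball. If $z_i\le0$, then $b\le0$, and all groups with $k_m\le|b|$ lie in a fixed ball. By \eqref{seed} and \eqref{par}, the friction on group $i$ satisfies
\[
\kappa\ge\frac{c\,\eps\min\{1+|b|,n\}}{nL}=c\sqrt L\,\nu\ge8\nu .
\]
For this group, \eqref{trap} becomes $\ddot y=-\Omega^2y-\kappa\dot y$ with $\Omega=\sigma/r_0^2$, and $\eps/\Omega\to0$ by \eqref{par}. Set $\mathcal L=|\dot y|^2+\Omega^2|y|^2+8\nu\,y\cdot\dot y$, so that $\mathcal L=(1+o(1))\Omega^2I$. Since $|\dot\nu-\nu\kappa|\le2\eps\nu$,
\[
\dot{\mathcal L}=-(2\kappa-8\nu)|\dot y|^2-8\nu\Omega^2|y|^2+8(\dot\nu-\nu\kappa)\,y\cdot\dot y\le-4\nu\mathcal L .
\]
As $\dot z_i=-\nu$, we obtain for either sign of $z_i$
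\begin{equation}\label{decay}
I\le2C_1\min\{1,\ee^{4z_i}\}.
\end{equation}
Hence $|x-\bar x_i|\le Cr_0d(z_i)$, with $C$ independent of $r_0$. Fix $r_0$ so small that $Cr_0\le c_2/2$. By continuity, the groups never leave their balls.

\emph{Step 5: the cost.} We have $|\varpi'|+|\varpi''|\le CW'$ and $r_i\ge c$. By \eqref{trapcost} and \eqref{decay}, the particles of group $i$ satisfy
\[
|v|^2+|U|^2+|g|^2\le C\big[\nu^2W'(z_i)^2+q^{-2}h(z_i)\big].
\]
By \eqref{loop} and Lemma \ref{sched}, they contribute at most $C\sqrt L$ to the cost. For fixed $\eps$ and $T$, the fields $g$ and $U$ are bounded independently of $\delta$, because there are only finitely many possible seeds. The same then holds for the velocities of the exceptional particles. These contribute at most $C(\eps,T)\delta$, which is less than one for small $\delta$.
\end{proof}

\subsection{Hydrodynamic level}\label{s33}

Here we prescribe the flow and estimate the force $f=\ddot X+\nabla p/\rho+\kappa u-j$. By \eqref{lagr}, $p\circ X=\frac2DK_0\rho_0^{1+2/D}\Theta/J$. Since $\rho_0$ is smooth and nonnegative, $|\nabla\rho_0|^2\le C\rho_0$. If $B$ is a ball containing the support of $\rho_0$, it follows that $\En\le C\int_B(|\dot X|^2+\Theta)\,d\xi$ and
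\begin{equation}\label{force}
\begin{gathered}
\int\rho|f|^2dx\le C\int_B\big(|\ddot X|^2+\eps^2|\dot X|^2+\Theta^2Q^2\big)\,d\xi,\\
Q=|(\nabla_\xi X)^{-1}|+|\nabla_x\log J|+|\nabla_xA| .
\end{gathered}
\end{equation}
Here $\nabla_x$ is the gradient with respect to the current position. We shall use that $|\nabla\psi(x)|\le C\psi(x)/(1+|x|)$, and in particular that $|\nabla\kappa|\le C\kappa$.

\begin{proof}[Proof of (E)]
Choose $Y$ within $\eta$ of the infimum in \eqref{sigH}. We first stop the gas with a flow $\mathrm{id}+\phi(t)u_0$, where $\phi$ is small, $\phi(0)=0$, $\dot\phi(0)=1$, and $\phi$ returns to zero. Next we follow a smooth isotopy from the identity to $Y$, which exists for every orientation preserving diffeomorphism of $\R^D$ \cite[\S6]{Mil}. Finally, by dilations we reach $X(t_0)=\dot X(t_0)=Y$. By \eqref{force}, this fixed flow has bounded cost.

From now on we label particles by their position at $t_0$. Then \eqref{lagr} and \eqref{force} remain valid, with $\rho_1=Y_\#\rho_0$ and $K_0\circ Y^{-1}$ in place of $\rho_0$ and $K_0$, and with a new ball $B$. Take $X=r(t)\xi$. Then $\En\le2(\Sigma_H+\eta)/r^2$. Since $r$ is nondecreasing and $|\nabla\kappa|\le C\kappa$, we have $Q\le C(1+A)$. Therefore
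\begin{equation}\label{dil}
\int\rho|f|^2dx\le C\Big(\ddot r^2+\eps^2\dot r^2+r^{-4}\int_B\ee^{-2A}d\xi\Big).
\end{equation}
Integration in time gives (E).
\end{proof}

To prove (C), we modify $r$ on a time interval of bounded length, so that it remains nondecreasing and comes to rest at $R$. This has bounded cost by \eqref{dil}.

\begin{proof}[Proof of (C) for $\gamma\le\gamma_c$]
Keep the gas at rest. Then $\dot A\ge\kappa_1=c\eps R^{-2\gamma}$ on $B$. By \eqref{lagr}, \eqref{dil} and \eqref{heavy}, the remaining cost is at most $C/(R^2\kappa_1)\le C$.
\end{proof}

\begin{proof}[Proof of (C) for $\gamma>\gamma_c$]
Translate the coordinates so that $\rho_1(0)>0$. Put $\zeta=q\xi$ and $k=(1+|\zeta|^2)^{D/2}$. The image under $k$ of the Lebesgue measure $d\xi$ on $B$ satisfies the hypothesis of Lemma \ref{sched}.

\emph{Step 1: loading.} Take $X=R\,(1+\vartheta k/n)^{\beta-1/D}\xi$, where $\vartheta(t)$ goes from $0$ to $1$ in a time $R^2$, from rest to rest. Let $t_1$ be the final time. The maps $X/R$ are bounded in $C^2(B)$, and the singular values of their gradients are at least one. Hence on $[t_0,t_1]$ we have $|\nabla\rho|\le Cr^{-D-1}$, and $\rho$ is supported in a ball of radius $Cr$, where $r=R$ during the loading. Since $\psi(x)\le|x|^{-1/\beta}$ and $1/\beta<D$, we get $r|\nabla\kappa|\le C\eps r^{-1/\beta}$. By \eqref{par},
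\begin{equation}\label{A1}
|\nabla_\xi A|\le C+C\eps R^{2-1/\beta}\le CL^2\qquad\text{on }[t_0,t_1]\times B .
\end{equation}
During the loading, $|\dot X|+|\ddot X|\le C/R$, $\Theta\le CR^{-2}$ and $Q\le C$. Its cost is therefore bounded.

\emph{Step 2: the flow.} Let $P$ be smooth and nondecreasing, with $P(b)=0$ for $b\le0$ and $P(b)=b$ for $b\ge1$. For $t\ge t_1$, with $b$ from \eqref{clock}, set
\[
z=k+b,\qquad N=k+P(b),\qquad \ell=W(z),\qquad \Lambda=\ell N^{-1/D},\qquad X=\Lambda\zeta .
\]
For $b=n$ this is the final map of Step 1. We have $N\asymp k+Z$ and $|X|\le\ell$. By \eqref{W}, $|\partial_bX|+|\partial_b^2X|\le CW'(z)$, and so
\begin{equation}\label{speed}
|\dot X|+|\ddot X|\le C\nu W'(z).
\end{equation}
The matrix $\nabla_\zeta X$ has the tangential eigenvalue $\Lambda$ and the radial eigenvalue $\Lambda\chi$, where
\[
\chi=1-\frac{\tilde k}N+D\tilde k\,\frac{W'(z)}{W(z)},\qquad \tilde k=\frac{k|\zeta|^2}{1+|\zeta|^2}.
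\]
From $\tilde k\le N$, $Z\le CN$ and $k\le C(1+\tilde k)$ we obtain $\chi\asymp1+k/Z\asymp N/Z$. In particular $X$ is a diffeomorphism, and
\begin{equation}\label{jac}
J=n\Lambda^D\chi\asymp n\ell^D/Z .
\end{equation}
The derivatives of $k$ and $\tilde k$ with respect to $|\zeta|$ are $O(k^{1-1/D})$. By \eqref{W}, those of $\log\ell$, $\log\Lambda$ and $\log\chi$ are $O(k^{1-1/D}/Z)$. We divide by $\Lambda\chi\asymp\ell N^{1-1/D}/Z$, and use that $N\le Cn$ on $B$. This gives
\begin{equation}\label{grad}
|\nabla_x\ell|\le C\ \text{ on }\R^D,\qquad |\nabla_x\log J|+|(\nabla_\xi X)^{-1}|\le C/\ell\ \text{ on }B .
\end{equation}
Along a trajectory, $N$ and $Z$ are nonincreasing. Comparing eigenvalues, we find
\begin{equation}\label{ratio}
|\nabla_\xi X(s)\,(\nabla_\xi X(t))^{-1}|\le C\ell(s)/\ell(t)\qquad(t_1\le s\le t).
\end{equation}

\emph{Step 3: the friction.} Suppose that a particle has $z\le0$, so that $b\le-1$. All particles with $k\le1+|b|$ lie in the unit ball. Since $\rho_1(0)>0$, their mass is at least $c\min\{1+|b|,n\}/n$. By \eqref{par}, the given particle feels a friction $\kappa\ge cL^{3/2}\nu\ge8\nu$. Hence
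\begin{equation}\label{cool}
A\ge8|z|\qquad\text{when }z\le0 .
\end{equation}
Next we claim that
\begin{equation}\label{gradk}
\ell\,|\nabla\kappa|\le C\kappa+C\frac\eps n\,\mathbf 1_{\{z>1\}} .
\end{equation}
This is clear for $z\le1$, where $\ell\le1$. Let $x$ be a point with $\ell=\ell(x)>1$. By \eqref{grad}, the function $\ell$ varies by at most a factor of two on a ball of radius $c\ell$ around $x$. On that ball $Z\asymp\ell^{1/\beta}$, so \eqref{jac} and \eqref{grad} give $\rho+\ell|\nabla\rho|\le Cn^{-1}\ell^{1/\beta-D}$. Let $\phi$ be a cutoff supported in the ball, equal to one on its inner half, with $|\nabla\phi|\le C/\ell$. Then
\[
\nabla\kappa=\eps\,\nabla\psi*\big((1-\phi)\rho\big)+\eps\,\psi*\nabla(\phi\rho).
\]
At $x$ the first term is at most $C\kappa/\ell$. The second is at most $C\eps/(n\ell)$, because the integral of $\psi$ over a ball of radius $c\ell$ is at most $C\ell^{D-1/\beta}$. This proves \eqref{gradk}.

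A particle of $B$ has $z>1$ for a time at most $CL/\omega$, and $(\eps/n)L/\omega=L^{5/2}$. We differentiate the integral defining $A$ and use \eqref{A1}, \eqref{grad}, \eqref{ratio} and \eqref{gradk}. This yields
\[
Q\le C(A+L^{5/2})/\ell\qquad\text{on }B .
\]

\emph{Step 4: the cost.} By \eqref{jac}, $\Theta\le Cq^{-2}\ee^{-2A}Z^{2/D}\ell^{-2}$. Together with \eqref{cool}, this gives
\[
\Theta\le Cq^{-2}h(z),\qquad \Theta Q^2\le Cq^{-2}L^5\le C .
\]
By \eqref{force} and \eqref{speed}, the running cost is at most $C\int_B[\nu^2W'(z)^2+q^{-2}h(z)]\,d\xi$. Lemma \ref{sched} bounds its time integral by $C\sqrt L$.
\end{proof}

This completes the proof of Lemma \ref{upper}.

\section{Optimal cost and self-similar turnpike property}\label{s4}

In this section $y$, $w$ and $H$ are defined with $r=\sqrt{2(1+t)}$. We denote by $\tilde\mu(t)$ the density $\mu(t)$ in the variables $(y,w)$. This change of variables preserves the Lebesgue measure. The logarithmic time average is
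\[
\langle F\rangle=\frac1{\log(1+\tau)}\int_0^\tau F(t)\,\frac{dt}{1+t}.
\]

\begin{theorem}\label{main}
Let $D\ge1$ and $\gamma,\lambda>0$, and let the data and the admissible controls be as in Section \ref{s21} or Section \ref{s22}. Let $\alpha$ be given by \eqref{alpha}. Consider any sequence of pairs $(T,\eps)$ with $\tau=\min\{T,\eps^{-\alpha}\}\to\infty$.
\begin{itemize}
\item[(1)] Optimal cost: we have
\[
\frac{\Va_M(T,\eps)}{\log\tau}\to\Sigma_M,\qquad \frac{\Va_H(T,\eps)}{\log\tau}\to\Sigma_H .
\]
\item[(2)] Mean field problem: every sequence of admissible controls with $\Co/\Va_M\to1$ satisfies
\[
\big\langle|(1+t)\En-\Sigma_M|\big\rangle\to0,\qquad \big\langle\|\tilde\mu-\mu_0^*\|_{L^1}\big\rangle\to0 .
\]
\item[(3)] Euler equations: every sequence of admissible flows with $\Co/\Va_H\to1$ satisfies
\[
\big\langle|(1+t)\En-\Sigma_H|\big\rangle\to0,\qquad \Big\langle(1+t)\int\rho\,\Big|u-\frac x{2(1+t)}\Big|^2dx\Big\rangle\to0 .
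\]
\end{itemize}
\end{theorem}

The existence of optimal controls is not assumed. If they exist, (2) and (3) apply to them.

\subsection{Proof of the formula for the optimal cost}

We write $\bar a=\min\{1,a\}$. The first lemma is the source of the exponent $\alpha$.

\begin{lemma}\label{slow}
At both levels, if $\Co=O(\log\tau)$, then $\langle\bar a\rangle\to0$.
\end{lemma}

\begin{proof}
Let $0<\theta<\min\{\gamma,\gamma_c\}$ and $s=D/(2\theta)$. Since $\theta<\gamma$, we have $\psi\in L^s$. Since $\theta<\gamma_c$, the conjugate exponent $s'$ lies between $1$ and $1+2/D$. By H\"older's inequality and interpolation,
\[
\|\kappa\|_\infty\le C\eps\|\rho\|_{s'}\le C\eps\Big(\int\rho^{1+2/D}dx\Big)^\theta .
\]
Moreover $\int\rho^{1+2/D}\le C\ee^{2a}\En$. For the Euler equations this follows from \eqref{lagr}. For the mean field equation it follows from \eqref{liou} and the elementary bound $\rho^{1+2/D}\le C\|\mu\|_\infty^{2/D}\int|v|^2\mu\,dv$. Thus $\ee^{-2\theta a}\dot a\le C\eps\En^\theta$. Integrating, and using $\eps\le\tau^{-1/\alpha}$, we obtain
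\[
1-\ee^{-2\theta a(t)}\le C\tau^{-1/\alpha}\,t^{1-\theta}\,\Co^\theta .
\]
Given $\delta\in(0,1)$, we can choose $\theta$ with $(1-\delta)(1-\theta)<1/\alpha$. Then $a(\tau^{1-\delta})\to0$, and hence $\limsup\langle\bar a\rangle\le\delta$.
\end{proof}

\begin{lemma}\label{stab}
For every admissible control and every $t$, we have at the respective levels
\begin{align}
H-\Sigma_M+C\bar a&\ge c\,\|\tilde\mu-\mu_0^*\|_{L^1}^2,\label{stabM}\\
H-\Sigma_H+C\bar a&\ge\frac12\int\rho|w|^2dx .\label{stabH}
\end{align}
\end{lemma}

\begin{proof}
For the Euler equations, take $Y=X(t,\cdot)/r$ in \eqref{sigH}. By \eqref{lagr}, $H\ge\frac12\int\rho|w|^2+\ee^{-2a}\Sigma_H$, which gives \eqref{stabH}.

For the mean field equation, write $\zeta=(y,w)$ and let $0<s<\|\mu_0\|_\infty$. Put $E_s=\{\tilde\mu>s\}$. The set $B_s=\{\mu_0^*>s\}$ is a ball of radius $R_s\le C$. By \eqref{liou}, $E_s$ contains the image of $\{\mu_0>s\}$, so that $|E_s|\ge\ee^{-Da}|B_s|$. Therefore
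\begin{align*}
\int_{E_s}|\zeta|^2-\int_{B_s}|\zeta|^2&=\int_{E_s\triangle B_s}\big||\zeta|^2-R_s^2\big|+R_s^2\big(|E_s|-|B_s|\big)\\
&\ge c\,|B_s\setminus E_s|^2-C\bar a .
\end{align*}
Here we used that $\{\zeta\in B_s:R_s^2-|\zeta|^2\le\delta\}$ has measure at most $C\delta$. Now integrate in $s$. Since $\|\tilde\mu-\mu_0^*\|_{L^1}=2\int|B_s\setminus E_s|\,ds$, the Cauchy--Schwarz inequality gives \eqref{stabM}.
\end{proof}

Integrating \eqref{virial} over $[0,\tau]$, we get
\begin{equation}\label{low}
\Co\ge\langle H\rangle\log(1+\tau)-\frac12\int\rho_0|x|^2dx .
\end{equation}
Take controls with $\Co/\Va\to1$. By Lemma \ref{upper}, $\Co\le(\Sigma+o(1))\log\tau$. By Lemmas \ref{slow} and \ref{stab}, $\langle H\rangle\ge\Sigma-o(1)$. Together with \eqref{low}, this proves part (1), and it also shows that $\langle H\rangle\to\Sigma$.

\subsection{Proof of the turnpike estimates}

The nonnegative function $H-\Sigma+C\bar a$ has average tending to zero. It follows that $\langle|H-\Sigma|\rangle\to0$. By Lemma \ref{stab}, the second limits in (2) and (3) follow as well.

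For the mean field equation, $(1+t)\En=H+\int y\cdot w\,\tilde\mu$. Since $\mu_0^*$ is radial and compactly supported,
\begin{align*}
\Big|\int y\cdot w\,\tilde\mu\Big|&\le\frac12\int|\zeta|^2|\tilde\mu-\mu_0^*|=H-\Sigma_M+\int|\zeta|^2(\mu_0^*-\tilde\mu)_+\\
&\le|H-\Sigma_M|+C\|\tilde\mu-\mu_0^*\|_{L^1}.
\end{align*}
For the Euler equations, $(1+t)\En=H+\int\rho\,y\cdot w$, and
\[
\Big\langle\Big|\int\rho\,y\cdot w\Big|\Big\rangle\le\langle2H\rangle^{1/2}\Big\langle\int\rho|w|^2\Big\rangle^{1/2}\to0 .
\]
This gives the first limits in (2) and (3), and Theorem \ref{main} is proved.\qed

\begin{remark}
For $\gamma>\gamma_c$ and long horizons, some concentration of the density is necessary. Choose $s<(D+2)/2$ with $s>\max\{1,D/2,D/(2\gamma)\}$, and let $\alpha<\alpha''<(1-D/(2s))^{-1}$. Suppose that $T\ge\eps^{-\alpha''}$ and that $\|\rho(t)\|_\infty\le C(1+t)^{-D/2}$ for $t\le\eps^{-\alpha''}$. The first inequality in \eqref{holder} gives $a(\eps^{-\alpha''})\to0$. By \eqref{virial} and Lemma \ref{stab}, the cost is then at least $(\Sigma-o(1))\alpha''\log(1/\eps)$, which is not asymptotically optimal.
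\end{remark}

\section{Conclusion}

When the control is a force field, the optimal cost of the kinetic and Euler alignment problems is no longer bounded uniformly in the horizon and in the strength of the alignment. For the data considered here, it grows like $\Sigma\log T$ up to horizons of order $\eps^{-\alpha}$ and then saturates to leading order. Until then, the turnpike is an expanding gas with energy $\Sigma/t$. The level of description enters only through $\Sigma$. The exponent $\alpha$ and the transition at $\gamma=D/(D+2)$ are the same for both models.

We have not treated Euler flows with shocks, or the pointwise decay of optimal solutions after the time $\eps^{-\alpha}$. Under a prescribed Lipschitz bound on the control, the lower bound remains valid, but we do not claim that it is sharp.

\appendix
\section{Proof of Lemma \ref{prep}}\label{app}

As in \cite{KPS}, we permute the cubes of a fine mesh by shears. For a fixed control, the characteristics starting in the support of $\mu_0$ differ by $O(\eps)$ on $[0,t_0]$ from those for $\eps=0$. We may therefore take $\eps=0$.

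Call a map of $\R^{2D}$ attainable if it is a locally uniform limit of controlled flow maps. Compositions of attainable maps are attainable. For Lipschitz $g$, the force $g(x)/\delta$, applied for a time $\delta\to0$, shows that $(x,v)\mapsto(x,v+g(x))$ is attainable. The force $-x$ generates the periodic rotation of phase space. Conjugating by a quarter turn, we see that $(x,v)\mapsto(x+g(v),v)$ is attainable too. In view of the shear $(x,v)\mapsto(x,v+x)$, it suffices to find attainable maps $\Phi$ for which $\frac12\int|\Phi|^2\mu_0$ is arbitrarily close to $\Sigma_M$.

Cover the support of $\mu_0$ by the cubes of side $h$, centered on $h\mathbb Z^{2D}$, that meet it. Let $\mu_h$ be obtained by averaging $\mu_0$ on each cube. Let $\Pi$ translate these cubes onto the same number of mesh cubes nearest to the origin, with larger values of $\mu_h$ placed closer. The range of $\Pi$ is bounded uniformly in $h$. Each superlevel set of $\Pi_\#\mu_h$ lies within $O(h)$ of the centered ball of the same volume. Since $\mu_h\to\mu_0$ and $\mu_h^*\to\mu_0^*$ in $L^1$, we obtain $\frac12\int|\Pi|^2\mu_0\to\Sigma_M$ as $h\to0$.

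Now fix $h$. On the centers of the cubes, $\Pi$ is a composition of four shears of the lattice. Indeed, let $m$ be a large integer. The shear $(x,v)\mapsto(x+mv,v)$ gives the initial centers distinct positions. The shear $\mathcal S(x,v)=(x,v+mx)$ gives the target centers distinct velocities. After the first shear, a shear in $v$ can assign these velocities, and a shear in $x$ can then assign the target positions. Finally we apply $\mathcal S^{-1}$.

Extend each of the four shear functions from the finitely many relevant lattice points to a smooth function that is constant on the cubes of side $(1-\delta)h$ around them. This can be done with a bound on the supremum that is independent of $\delta$. The composition $\Phi$ is attainable. It agrees with $\Pi$ on the shrunken cubes, and it is bounded on the support of $\mu_0$ uniformly in $\delta$. Hence $\int|\Phi|^2\mu_0\to\int|\Pi|^2\mu_0$ as $\delta\to0$.\qed

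\end{document}
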